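# Threshold and undecidability for the convergence of damped corrections in a generalized predictor–corrector method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra's generalized predictor–corrector method for linear programming corrects a predictor direction repeatedly with one fixed Jacobian, and damps each corrected direction so as to stay near the central path. Mehrotra proved that these corrections alone solve a problem in $n$ variables once $C\mu$ is below a multiple of $1/n$, where $\mu$ is the duality measure and $C$ is a condition constant. We show that the correct order of this threshold is $1/\sqrt n$. We then show that no algorithm can give an exact criterion. In exact arithmetic and with Mehrotra's step rule, it is undecidable whether the corrections converge from a given nearly central point. This holds for nondegenerate rational linear programs, of unbounded dimension, on which the undamped corrections converge.

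*Keywords:* Linear programming; Predictor–corrector methods; Multiple corrections; Step length rules; Undecidability

## 1. Introduction

In this paper we ask when a linear program is solved by corrections to a single predictor direction. Mehrotra [9] showed that $r$ corrections give Q-order $r+2$. He also showed that the corrections, continued indefinitely, drive the duality gap to zero if the starting gap is small enough [9, Corollary 19]. His hypothesis requires $C\mu<1/(200n)$. We give two limits on how far this last result can be improved.

The first limit is quantitative. A bound on $C\mu$ by a small multiple of $1/\sqrt n$ is sufficient, and this order is best possible (Theorem 4).

The second limit is our main result (Theorem 7). From any Turing machine we construct a nondegenerate linear program and a nearly central starting point. The corrections of [9], computed exactly, converge if the machine runs forever. If it halts, the gap stays bounded away from zero. Hence no sufficient condition that an algorithm can verify is also necessary. Nor is there a computable tolerance on the gap below which convergence is guaranteed.

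The corrections are simplified Newton steps (Ortega and Rheinboldt [11]), as Tapia, Zhang, Saltzman and Weiser [14] pointed out. On our examples the undamped simplified Newton iteration is a contraction. The computation is carried out by the step length rule, the safeguard that keeps every iterate feasible and near the central path.

The analysis in [9] builds on the quadratic convergence results of Mehrotra [8] and Ye, Güler, Tapia and Zhang [16]. Other ways of reusing a factorization were studied by Carpenter, Lustig, Mulvey and Shanno [3], Gonzaga and Tapia [6], and Wright and Zhang [15]. Cartis [4] and Salahi, Peng and Terlaky [12] gave examples in which a corrector prevents convergence or forces short steps. Their examples concern methods that refactorize at every iteration. For the simplex method, questions about the path followed by a pivot rule can be PSPACE-complete [1,5].

Undecidability is known for piecewise linear maps that may be designed freely [2,7,10,13], and for sign questions about polynomial maps [17]. The simulation of stacks in Lemma 8 is adapted from this literature, and its base four code follows Siegelmann and Sontag [13]. In our setting the algorithm is fixed, it must start from the predictor, and its step rule selects only one number per correction. The main work is to make this sequence of numbers compute.

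Section 2 describes the corrections and recalls an error bound. Section 3 determines the order of the threshold. Section 4 constructs linear programs whose step lengths obey a prescribed recurrence. Section 5 makes that recurrence simulate a machine.

## 2. Background material

### 2.1. The linear program

We consider
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Tz: A^Tz+y=c,\ y\ge0\},$$
where $A$ has $n$ columns and full row rank. Products and quotients of vectors are componentwise, and $e$ is the vector of ones.

Fix a strictly feasible pair $(x,y)$, and put
$$\mu=x^Ty/n,\qquad \omega=xy/\mu,\qquad \varepsilon=0.2/\sqrt n.$$
We call the pair *centered* if $\|\omega-e\|_2\le1/4$. Let $B$ be the set of indices $i$ with $x_i^*>0$ in some optimal solution. Every optimal pair has $y_i^*=0$ for $i\in B$ and $x_i^*=0$ for $i\notin B$.

We represent any other pair $(x',y')$ by $(u,v)=(x'/x,\,y'/y)$. Any two pairs that satisfy the equality constraints obey
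$$\sum_i\omega_i(u_i-u_i')(v_i-v_i')=0.\tag{1}$$

### 2.2. The corrections

We state the iteration of [9, Section 2.2] in these variables. Let $u^0=v^0=e$. Given $(u^k,v^k)$, one solve with the Jacobian at $(x,y)$ gives the unique pair $(\bar u,\bar v)$ that satisfies the equality constraints and
$$\bar u+\bar v=u^k+v^k-u^kv^k.\tag{2}$$
The direction $(\bar u-e,\bar v-e)$ is the predictor for $k=0$, and the $k$th corrected direction for $k\ge1$. For $0\le\tau<1$ let
$$u=e+\tau(\bar u-e),\qquad v=e+\tau(\bar v-e),\qquad t=\omega^T(uv)/n.$$
The step $\tau$ is *admissible* if
$$(1-\varepsilon)t\le u_iv_i\le(1+\varepsilon)t\quad\text{for all } i.\tag{3}$$
This is condition (4) of [9]. The largest admissible step $\tau_k$ defines $u^{k+1}$, $v^{k+1}$ and $t_{k+1}$. Thus $t_k$ is the duality gap relative to that of $(x,y)$, and $t_0=1$.

If every $\tau<1$ is admissible, the unit step is optimal and the iteration stops. We say that the corrections *converge* if this happens or if $t_k\to0$.

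**Remark 1.** The *undamped* corrections are obtained by ignoring (3) and taking $\tau_k=1$ throughout.

**Remark 2.** Arithmetic is exact, and the Jacobian is never updated. Our negative results do not affect the convergence of the complete method of [9], which recenters and refactorizes after finitely many corrections.

### 2.3. A result from earlier work

**Lemma 3** ([9, Lemma 4 and Theorem 5], from [8]). *The linear program has a constant $C$ with the following property. Let $(x',y')$ be strictly feasible, let $\mu'=x'^Ty'/n$, and suppose that $1/2\le x_i'y_i'/\mu'\le3/2$ for all $i$. If $(d_x,d_y)$ is the predictor direction at $(x',y')$, then some optimal pair satisfies*
$$\big\|\big((x^*-x'-d_x)/x',\ (y^*-y'-d_y)/y'\big)\big\|_2\le C\mu'.$$

Since $d_x/x'+d_y/y'=-e$, adding the two blocks gives
$$\|x^*/x'+y^*/y'-e\|_2\le\Gamma\mu'\tag{4}$$
with $\Gamma=\sqrt2\,C$. Conversely, the two blocks are orthogonal for the weights $x'y'$, so (4) gives the bound of the lemma with $C=\sqrt3\,\Gamma$. We let $\Gamma>0$ be any constant for which every such $(x',y')$ has an optimal pair satisfying (4).

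## 3. The threshold for convergence

**Theorem 4.** *Let $(x,y)$ be centered.*

(i) *If $\Gamma\mu\le0.002/\sqrt n$, then the corrections converge, and $t_{k+1}\le45\sqrt n\,\Gamma\mu\,t_k$.*

(ii) *If the corrections converge, then some optimal pair has $\|x^*/x+y^*/y-e\|_\infty\le0.2/\sqrt n$.*

(iii) *For every $n\ge2$ there are a linear program and a central pair with $\Gamma\mu=3.6/\sqrt n$ from which the corrections do not converge.*

The proof, like the rest of the paper, uses the following form of the step rule. Put $\pi^k=(u^k-e)(v^k-e)$, and for a trial step put $\pi=(u-e)(v-e)$.

**Lemma 5.** *We have $t=1-\tau$, and (3) is equivalent to each of*
$$\|\pi-\tau\pi^k\|_\infty\le\varepsilon(1-\tau),\qquad 
\Big\|\frac{\tau^2}{1-\tau}\,\bar u\bar v-\tau\pi^k\Big\|_\infty\le\varepsilon.\tag{5}$$
*Until the iteration stops, $\|\pi^k\|_\infty<\varepsilon$ and $u^k,v^k>0$. Unless $\bar u\bar v=0$, the admissible steps form an interval $[0,\tau_k]$ with $0<\tau_k<1$.*

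**Proof.** Equation (2) says that $(\bar u-e)+(\bar v-e)=-e-\pi^k$. Hence
$$uv=(1-\tau)e+\pi-\tau\pi^k,\qquad \pi=\tau^2(\bar u\bar v+\pi^k).$$
By (1), $\omega^T\pi=\omega^T\pi^k=0$. This gives $t=1-\tau$ and (5). The first inequality in (5) gives $\|\pi^k\|_\infty<\varepsilon$ by induction.

If $\bar u_i\bar v_i\ge0$, the $i$th component in the second inequality is convex in $\tau$, vanishes at $0$, and exceeds $-\varepsilon$. If $\bar u_i\bar v_i>0$, it also tends to infinity as $\tau\to1$. The other sign is symmetric. This proves the claim about the interval. On that interval $uv>0$, so $u$ and $v$ stay positive. □

**Proof of Theorem 4.** (i) Let $g=\Gamma\mu\le\varepsilon/100$. Define $(\ell_i,s_i)=(u_i^k,v_i^k)$ for $i\in B$, and $(\ell_i,s_i)=(v_i^k,u_i^k)$ otherwise. Rearrange other pairs in the same way. We prove by induction that $\|\ell-e\|_2\le4g$.

By (3), the bound (4) applies to the $k$th iterate, with $\mu'=t_k\mu$. Hence there is an optimal pair $(\ell^*,0)$ with $\|\ell^*-\ell\|_2\le1.01gt_k$. Also $\|s\|_\infty\le1.21t_k$. From (2),
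$$(\bar\ell-\ell^*)+\bar s=(\ell-\ell^*)+s(e-\ell).$$
The right side has norm at most $5.9gt_k$. By (1), the two terms on the left are orthogonal for the weights $\omega_i\in[3/4,5/4]$. Each therefore has norm at most $\sqrt{5/3}\cdot5.9gt_k\le7.7gt_k$. It follows that
$$\|\bar\ell-\ell\|_2\le9gt_k,\qquad \|\bar u\bar v\|_\infty\le8gt_k,\qquad \|\pi^k\|_\infty\le4g.$$
By (5), the step $\tau=1-9gt_k/\varepsilon$ is admissible. Thus $t_{k+1}\le9gt_k/\varepsilon\le0.09t_k$.

The next value of $\ell-e$ is $\tau_k(\bar\ell-e)$. For $k=0$ we have $\bar\ell-e=-\bar s$, whose norm is at most $\sqrt{5/3}\,g$. All later values therefore have norm at most $2g+9g\sum_{j\ge1}0.09^j<4g$. This closes the induction.

(ii) The iterates are bounded, because they are nonnegative and $u^k+v^k=u^kv^k+e-\pi^k$. A final iterate or accumulation point $(u^*,v^*)$ is optimal. It satisfies $(u^*-e)(v^*-e)=e-u^*-v^*$, and (5) bounds this vector by $\varepsilon$.

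(iii) Minimize $x_2+\dots+x_n$ subject to $x_1+x_2=1$ and $x\ge0$. Dual feasibility means $y_2=1+y_1$ and $y_i=1$ for $i\ge3$. The optimal pair is unique, and
$$x^*/x+y^*/y-e=(x_2y_2,\,-x_1y_1,\,0,\dots,0)/(x_1y_2).$$
A pair as in Lemma 3 has $x_2/x_1\le3y_1/y_2\le3$, so $x_1y_2\ge1/4$. We may therefore take $\Gamma=9$. At the central pair with $\mu=2\varepsilon$, the first component above is $\mu/(x_1+\mu)>\varepsilon$. Now apply (ii). □

## 4. Linear programs with prescribed step rules

Put $\sigma_0=1$, $\sigma_k=\sigma_{k-1}/\tau_{k-1}$ for $k\ge1$, and $\sigma_k=0$ for $k<0$. Let $d_k=\sigma_k-\sigma_{k-1}$, so that
$$t_k=d_k/\sigma_k.$$
We regard $\sigma_k$ as the unknown at time $k$. The *slack* of coordinate $i$ is
$$s_i(k)=d_k-(\sigma_k\pi_i^k-\sigma_{k-1}\pi_i^{k-1})/\varepsilon.$$
By Lemma 5, a trial value of $\sigma_k$ is admissible exactly when
$$0\le s_i(k)\le2d_k\quad\text{for all } i.\tag{6}$$
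The admissible values form a half-line, and the method takes the least one.

A *filter* is a power series $\beta(\zeta)=\sum_{j\ge1}\beta_j\zeta^j$. Power series act on sequences by $(\zeta d)_k=d_{k-1}$. Define
$$s_\beta(k)=d_k-\sum_{j\ge1}\beta_jD_j(k),\qquad D_j(k)=\frac{\sigma_{k-j}^2}{\sigma_k}-\frac{\sigma_{k-1-j}^2}{\sigma_{k-1}}.$$

Let $m$ be even and let $0<\eta\le1/(5m)$ be rational. Let $\Theta$ be block diagonal with blocks $\eta j\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, $j=1,\dots,m/2$. Put
$$K_0=\Theta(I+\Theta)^{-1},\qquad q(\zeta)=\det(I-\zeta K_0).$$
Then $\|K_0\|_2\le\|\Theta\|_2\le1/10$. The result of this section says that any filters with denominator $q$ can be built into a linear program.

**Theorem 6.** *Let $\mathcal B$ be a finite set of filters $\zeta p(\zeta)/q(\zeta)$, where each $p$ is a rational polynomial of degree less than $m$. One can compute a rational linear program and a rational centered pair with the following properties.*

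(i) *The primal and dual optimal solutions are unique and nondegenerate, and the undamped corrections converge to them.*

(ii) *Each coordinate $i$ has a filter $\beta^i$. Either $\beta^i\in\mathcal B$, or $|\beta^i_j|\le\eta8^{-j}$ for all $j$. Every member of $\mathcal B$ occurs.*

(iii) *If $k\ge1$ and $d_l\ge d_{l-1}/2$ for $1\le l<k$, then every trial value $\sigma_k>\sigma_{k-1}$ satisfies*
$$|s_i(k)-s_{\beta^i}(k)|\le\eta\,t_{k-1}d_{k-1}.$$

**Proof.** *Rows.* Let $\psi=(1,0,1,0,\dots,1,0)^T\in\mathbb Q^m$. To a row vector $r\in\mathbb Q^m$ assign the filter
$$\zeta\,r(I-\zeta K_0)^{-1}(I-K_0)\psi.$$
The eigenvalues of $K_0$ are distinct, and $\psi$ has a nonzero component along each eigenvector. The assignment is therefore injective. By Cramer's rule and a dimension count, its range consists of all filters of the stated form.

Take one row for each member of $\mathcal B$. Add all rows of the grid $\varrho\{-3,-1,1,3\}^m$, with a rational $\varrho>0$ so small that their filters satisfy the bound in (ii). Let $R$ be the matrix with these rows $r_i$.

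*Weights.* Let $n=2N$ be a large even square, so that $\varepsilon$ is small and rational. Constants in the rest of this proof are independent of $n$.

The uniform distribution on the grid has zero first and third moments, and second moment matrix $5\varrho^2I$. The monomials of degree at most three are linearly independent on the grid. Hence any small change of these moments can be produced by a small change of the grid masses. Give each row from $\mathcal B$ a small fixed mass and adjust the grid masses. For small $\varepsilon$ we obtain rational masses $\nu_i$, affine in $\varepsilon$ and bounded away from zero, with zero third moments and
$$\sum\nu_i=1,\qquad\sum\nu_ir_i=10\varepsilon\varrho^2\psi^T,\qquad\sum\nu_ir_i^Tr_i=5\varrho^2I.$$
Put
$$\pi^*=\varepsilon R\psi,\qquad \Pi=\operatorname{diag}(\pi^*),\qquad \hat R=(I-\Pi)^{-1}R,\qquad w_i=(1-\pi_i^*)^2\nu_i.$$
Vectors indexed by the rows carry the inner product with weights $w_i$. We write $\|\cdot\|$ for its norm and $\dagger$ for adjoints. This norm is equivalent to the maximum norm, uniformly in $n$. The moment conditions give
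$$e^\dagger R=0,\qquad \hat R^\dagger R=5\varrho^2I,\qquad \hat R^\dagger\Pi\hat R=0.\tag{7}$$

*A skew operator.* Let $U=[\hat R,\ e]$ and $U'=[R\Theta-\Pi\hat R,\ \pi^*]$. By (7),
$$U^\dagger U'=\begin{pmatrix}5\varrho^2\Theta&\hat R^\dagger\pi^*\\-(\pi^*)^\dagger\hat R&0\end{pmatrix},$$
which is skew-symmetric. At $\varepsilon=0$ we have $U^\dagger U=\operatorname{diag}(5\varrho^2I,1)$. So $U^+=(U^\dagger U)^{-1}U^\dagger$ exists for small $\varepsilon$. Define
$$S=U'U^+-(U'U^+)^\dagger(I-UU^+).$$
Then $SU=U'$ and $S+S^\dagger=(U^+)^\dagger(U^\dagger U'+U'^\dagger U)U^+=0$. In particular, $Se=\pi^*$ and $(I+S)\hat R=R(I+\Theta)$. The operator $K=(S+\Pi)(I+S)^{-1}$ therefore satisfies
$$KR=RK_0.\tag{8}$$
At $\varepsilon=0$ we have $S=R\Theta R^\dagger/(5\varrho^2)$, whose norm is at most $1/10$. Since $\|(I+S)^{-1}\|\le1$, it follows that $\|K\|\le1/9$ for small $\varepsilon$.

*The linear program.* Let $\tilde w_i=Nw_i/\sum_lw_l$. Choose integers $N_i$ with sum $N$ and $|N_i-\tilde w_i|\le1$. Replace index $i$ by $N_i$ copies, each of weight $\tilde w_i/N_i$, and collect these weights in $\tilde\omega\in\mathbb Q^N$. Let $\tilde S$ average over copies, apply $S$, and copy the result. It is skew for the weights $\tilde\omega$. Set
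$$A=[I,\ -\tilde S],\qquad x=(e,e),\qquad y=(\tilde\omega,\tilde\omega),\qquad b=Ax,\qquad c=y.$$
Then $\mu=1$ and $\|\omega-e\|_2^2\le2\sum1/N_i$, so the pair is centered for large $n$.

We identify vectors that are constant on copies with vectors indexed by the rows. The pair
$$x^*=(e-\pi^*,\,0),\qquad y^*=(0,\ \tilde\omega(e-\pi^*))$$
is feasible and strictly complementary, with basis matrix $I$. It is therefore the unique optimal pair, and it is nondegenerate.

*The corrections.* Scaled primal directions have the form $(\tilde Sa,a)$, and scaled dual directions have the form $(a',\tilde Sa')$. By uniqueness in (2) and induction, $a=a'$ for every corrected direction, and this vector is constant on copies. The two halves of $\pi^k$ are thus equal, and we write $\pi^k$ for either half.

Put $h^k=\pi^k-\pi^*$. The direction computed from $\pi^{k-1}$ has $a=-e-(I+S)^{-1}h^{k-1}$. Hence
$$\pi^k=\tau_{k-1}^2\big(\pi^*+Kh^{k-1}+\Phi(h^{k-1})\big),\tag{9}$$
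where $\Phi(h)=\big((I+S)^{-1}h\big)\big(S(I+S)^{-1}h\big)=O(\|h\|^2)$.

Since $\|\pi^*\|=O(\varepsilon)$, for large $n$ we have $\|Kh+\Phi(h)\|\le\|h\|/8$ whenever $\|h\|\le3\|\pi^*\|$. As $h^0=-\pi^*$, unit steps give $h^k\to0$. This proves (i).

For damped steps, (9) and the hypothesis of (iii) give, by induction on $l<k$,
$$\sigma_l\|h^l\|\le\tfrac18\sigma_{l-1}\|h^{l-1}\|+2d_l\|\pi^*\|\le3d_l\|\pi^*\|.$$
Multiplying (9) by $\sigma_k^2$ and iterating, we find
$$\sigma_k^2\pi^k=\sum_{j=1}^k\sigma_{k-j}^2K^{j-1}\big[(I-K)\pi^*+\Phi(h^{k-j})\big].$$
By (8), the $i$th component of $K^{j-1}(I-K)\pi^*$ is $\varepsilon\beta_j^i$. The terms containing $\Phi$ add up to
$$O\Big(\varepsilon^2\sum_j8^{-j}d_{k-j}^2\Big)=O(\varepsilon^2d_{k-1}^2).$$
Applying this at times $k$ and $k-1$ gives $s_i(k)-s_{\beta^i}(k)=O(\varepsilon t_{k-1}d_{k-1})$. Thus (iii) holds for large $n$. All the constants are computable, and hence so is a suitable $n$. □

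## 5. Undecidability of convergence

**Theorem 7.** *From a Turing machine $\mathcal M$ one can compute a rational linear program, a rational centered pair, and a rational $\delta\in(0,1)$ with the following properties.*

(i) *The primal and dual optimal solutions are unique and nondegenerate, and the undamped corrections converge to them.*

(ii) *If $\mathcal M$ does not halt on the empty input, then $t_k\to0$ R-linearly.*

(iii) *If $\mathcal M$ halts after $J_0$ steps, then $0<\inf_kt_k\le(1-\delta/2)^{J_0}$.*

When $t_k$ is small, rule (6) makes $d_k$ nearly a maximum of linear forms in its earlier values. We store a configuration of the machine in small relative changes of $d_k$ over a block of consecutive times. Each block is computed from the preceding one. The size of $d_k$ falls from block to block while the machine runs, and rises after it halts.

Lemma 8 replaces the machine by a map that tolerates errors. Section 5.2 defines the filters. Lemma 9 treats the initial corrections, and Lemma 10 derives the recurrence that holds afterwards. Lemma 11 shows that this recurrence iterates the map.

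### 5.1. A machine that tolerates errors

**Lemma 8.** *From $\mathcal M$ one can compute an integer $W\ge3$, a rational point $\bar\xi^0$, and a map $f:\mathbb R^{W-2}\to[0,1]^{W-2}$ built from rational affine functions by rational linear combinations, maxima and minima. There are points $\bar\xi^j\in[0,1]^{W-2}$, $j\ge0$, and a value $J\in\{1,2,\dots,\infty\}$ such that:*

(a) *$J=\infty$ if $\mathcal M$ does not halt, and $J_0\le J<\infty$ otherwise. For $j<J$, $\bar\xi_1^j=0$. For $j\ge J$, $\bar\xi^j=\bar\xi^J$ and $\bar\xi_1^j=1$.*

(b) *If $\|\xi-\bar\xi^j\|_\infty\le1/12$, then $f_1(\xi)=\bar\xi_1^{j+1}$. If also $j+1\ge J$, then $f(\xi)=\bar\xi^J$.*

(c) *There is an absolute constant $c_0>0$ with the following property. If $j<J$, $\|\xi^0-\bar\xi^0\|_\infty\le c_0$, and $\|\xi^i-f(\xi^{i-1})\|_\infty\le c_0(i+1)^{-1/4}$ for $1\le i\le j$, then $\|\xi^j-\bar\xi^j\|_\infty\le1/12$.*

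**Proof.** We simulate $\mathcal M$ by a machine that sweeps back and forth over a word held in two stacks, the source and the target. Both are initially empty. An ordinary move pops a letter from the source and pushes one letter on the target. When the source is empty, the machine *turns*: the target becomes the source, and the new target is empty or holds one letter. Each move may change the state. Entering the halting state erases both stacks, and nothing changes afterwards.

The word records the tape, head position and state of $\mathcal M$. To simulate one step, the machine adds a blank at each end and updates the word during the next sweeps. Each letter also carries a digit in base 256. After every simulated step, the machine counts through all values of these digits before it adds further letters. The length $\ell_j$ of the word after $j$ moves therefore satisfies
$$4^{\ell_j}\le16(j+1)^{1/4}.$$
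Let $J$ be the number of moves until halting.

The code $\bar\xi^j$ of the $j$th configuration has an indicator coordinate for each state, with the halting state first. For each stack and each letter it has a register $\frac12\sum4^{-i}$, summed over the depths $i\ge0$ at which the letter occurs.

A register is at least $1/2$ if its letter is on top, and at most $1/6$ otherwise. The function $\min\{1,\max\{0,6s-3/2\}\}$ therefore reads the state and the top source letter exactly, anywhere within $1/12$ of a code. One minus the sum of the letter readings detects an empty source.

For each case $a$, consisting of a state and a top letter or an empty source, let $\theta_a$ be the minimum of the two readings. In that case the move acts on codes by an affine map $f^a$:

- State coordinates are set to constants.
- A pop multiplies the source registers by 4, and a push divides the target registers by 4, in each case adding constants.
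- A turn copies the target registers to the source and sets the target registers to constants.
- A move that ends in the halting state is constant.

Define, coordinate by coordinate,
$$f=\max\{0,\ \max_a\min\{\theta_a,f^a\}\}.$$
Within $1/12$ of a code, this is the correct $f^a$ truncated to $[0,1]$. Properties (a) and (b) follow.

We prove (c) by induction on $j$. Truncation does not increase errors. An error in a target register is divided by 4 at each push. After the turn it is multiplied by 4 at each pop, and it is discarded at the following turn. Summing two geometric series, the error in $\xi^j$ is at most $3\cdot4^{\ell_j}$ times the largest perturbation with index $i\ge\max\{0,j-2\ell_j-2\}$. For these indices $(j+1)/(i+1)$ is bounded by an absolute constant. The error is thus at most an absolute multiple of $c_0$, and we choose $c_0$ accordingly. □

### 5.2. The filters

Differences of maxima of affine functions are closed under linear combinations. They are also closed under maxima, and hence minima, because
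$$\max\{\varphi-\psi,\ \varphi'-\psi'\}=\max\{\varphi+\psi',\ \varphi'+\psi\}-(\psi+\psi').$$
We can therefore write $f_i=\varphi_{i+2}-\varphi_2$, where $\varphi_2,\dots,\varphi_W$ are maxima of finitely many rational affine functions. Put $\varphi_0=\varphi_1=0$. Choose an integer $M\ge5$ with $|\varphi_p|\le M$ on $[-1,2]^{W-2}$, and set
$$a_0=0,\qquad a_p=3M(p+1)\quad(1\le p\le W),\qquad H=a_W+3M.$$
For $h\in\mathbb R^W$ define
$$\xi_i(h)=(h_{i+2}-a_{i+2})-(h_2-a_2),\qquad g(h)=G(h_1-a_1)+2\xi_1(h).$$
Choose the integer $G$ so large that, for every $p$ and every affine piece $\chi$ of $\varphi_p$,
$$H+a_p+\chi(\xi(h))+g(h)\le-2\quad\text{if }\|h\|_\infty\le9MW\text{ and }h_1\le a_1-1.\tag{10}$$

Three more parameters are chosen in the following order: a large integer $P>2W$, a large square $T$, and a small $\eta$. Put
$$\delta=T^{-3/2},\qquad\kappa=1-\delta(H+1)/P,\qquad\gamma=\kappa/(2-\kappa).$$
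From now on, constants in $O(\cdot)$ depend only on $\mathcal M$ and $P$. The symbol $o(\cdot)$ refers to $T\to\infty$, uniformly in the time index. All estimates are effective, so the parameters can be computed from $\mathcal M$.

For a positive sequence $(L_l)$, let $h(l)\in\mathbb R^W$ have components $(L_{l+i}/L_l-1)/\delta$. For $0\le p\le W$ and each affine piece $\chi$ of $\varphi_p$, put
$$V_{p,\chi}(l)=(1+\delta H)L_l\Big[1+\delta\big(a_p+\chi(\xi(h(l)))+g(h(l))\big)\Big].$$
This is a linear form $\sum_{i=0}^Wv_iL_{l+i}$, whose coefficients are bounded independently of $P$ and $T$. If $h(l)$ satisfies the conditions in (10), then
$$V_{p,\chi}(l)\le(1-2\delta)L_l.\tag{11}$$

We use three kinds of *model filters*.

1. The *base filter* is $\alpha/(2-\alpha(1))=\gamma\zeta$, where $\alpha=\kappa\zeta$.

2. Each $V_{p,\chi}$ gives a *machine filter* $\alpha/(2-\alpha(1))$, where $\alpha=\sum_iv_i(\kappa\zeta)^{P+p-i}$.

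3. Let $\bar h_p=a_p$ for $p\le2$, let $\bar h_{i+2}=a_{i+2}+\bar\xi_i^0$, and put $\bar\Delta_p=\bar h_p-\bar h_{p-1}$. For $1\le p\le W$, the $p$th *loading filter* is
$$(1-\delta)\gamma\zeta+\tfrac14(1+2\bar\Delta_p)\,\delta T\,\zeta^{T+p}(1-\zeta)(1-\gamma\zeta).$$

Take an even $m\ge T+W+2$ in Section 4. We adjust the model filters so that they have denominator $q$. In the first two kinds, replace $\alpha$ by $\alpha'=1-(1-\alpha)/q$. Divide the loading filters by $q$. The linear program of Theorem 7 is obtained by applying Theorem 6 to these adjusted filters.

As $\eta\to0$, $q\to1$ uniformly on $|\zeta|\le8$. By Cauchy's estimate, we can take $\eta\le\delta^2$ so small that each adjustment, and also $1/q-1$, has $j$th coefficient at most $\delta^28^{-j}$ in absolute value.

For the sequence $d$ generated by the corrections, define
$$\hat d=q(\zeta)^{-1}d,\qquad L_k=\kappa^{-k}\hat d_k,\qquad\Delta_k=(L_k/L_{k-1}-1)/\delta.$$
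If $d_l\ge d_{l-1}/2$ for $1\le l<k$, then
$$|\hat d_k-d_k|\le\delta^2d_{k-1}.\tag{12}$$

### 5.3. The first $T$ steps

Write $\sigma^2$ for the sequence $(\sigma_k^2)$, and let $\rho=(1-\zeta)(1-\gamma\zeta)\sigma^2$.

**Lemma 9.** *If $P$, then $T$, then $1/\eta$ are large enough, the following hold.*

(a) *$1=d_0>d_1>\dots>d_T=\frac12+o(1)$, and $\sigma_T=(\frac12+o(1))T$.*

(b) *$d_k>d_{k-1}/2$ for $1\le k\le T$, and $\Delta_k=o(1)$ for $T/2\le k\le T$.*

(c) *$1=\rho_0>\rho_1>\dots>\rho_T>0$.*

**Proof.** We first study the sequence on which the model base filter has zero slack. It satisfies
$$\sigma_k^2-\gamma\sigma_{k-1}^2=\sigma_k,\qquad \sigma_k=\tfrac12+\sqrt{\tfrac14+\gamma\sigma_{k-1}^2}\quad(k\ge0).\tag{13}$$
As a function of $\sigma_{k-1}>0$, the last expression has derivative in $(0,1)$, equal to $\sqrt\gamma+O(\sigma_{k-1}^{-2})$. Hence $d_k$ decreases strictly. Also
$$\tfrac12-O(\delta k)\le d_k\le\tfrac12+O(1/\sigma_{k-1}).$$
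Since $\delta T\to0$, this gives (a).

We have $d_1\to(\sqrt5-1)/2$, which with (a) gives $d_k>d_{k-1}/2$. Since $\sqrt\gamma=\kappa+O(\delta^2)$ and $T^{-2}=o(\delta)$, we have $d_k/d_{k-1}=\kappa+o(\delta)$ for $T/2\le k\le T$. With (12), this gives (b). By (13), $\rho=d$, which gives (c).

Next we show that along (13), for $1\le k\le T$, every other model filter has $0<s_\beta(k)<2d_k$. A loading filter has slack $\delta d_k$. For the machine filters, fix $k$ and put $w_j=D_j(k)-\gamma D_{j+1}(k)$ for $j\ge0$. By (13),
$$w_j=\sigma_{k-j}/\sigma_k-\sigma_{k-1-j}/\sigma_{k-1}.$$
This is zero for $j=0$ and for $j>k$. Put $\theta_l=\sigma_{l-1}/\sigma_l$, so that $\gamma\theta_l^2=1-1/\sigma_l$. For $1\le j\le k$,
$$w_j=\frac{\sigma_{k-j}}{\sigma_{k-1}}(\theta_k-\theta_{k-j})=\frac{\sigma_k-\sigma_{k-j}}{\gamma\sigma_k\sigma_{k-1}(\theta_k+\theta_{k-j})}.$$
This lies between two positive absolute multiples of $j/k^2$.

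Let $\hat D_j=\gamma^jD_j(k)=\sum_{i\ge j}\gamma^iw_i$ and $\lambda=\min\{1,P^2/k^2\}$. Since $\hat D_0=d_k$, there are absolute constants $c_1,c_2>0$ such that, for large $T$,
$$0\le\hat D_P\le d_k-c_1\lambda,\qquad|\hat D_j-\hat D_P|\le c_2W\lambda/P\quad\text{if }|j-P|\le W.$$
A machine filter involves only these $j$. Therefore
$$|s_\beta(k)-d_k+\beta(1/\gamma)\hat D_P|\le c_3\lambda/P,$$
where $c_3$ is independent of $P$ once $T$ is large.

Applying (11) to a constant sequence gives $\alpha(1/\kappa)\le1-2\delta$. Since $1/\kappa$ is the midpoint of $1$ and $1/\gamma$,
$$\alpha(1)+\alpha(1/\gamma)=2\alpha(1/\kappa)+O(\delta^2)<2.$$
Both terms on the left are $1+O(\delta)$, so $0<\beta(1/\gamma)<1$. Choose $P$ with $c_3/P<\min\{c_1,1/3\}$. Then $0<s_\beta(k)<2d_k$.

Finally, fix $T$ and let $\eta\to0$. At each time $k\le T$, the model base slack changes sign from negative to positive at the value (13). All other inequalities in (6) are strict there, including those of the small filters in Theorem 6(ii). By Theorem 6(iii) and induction on $k$, any fixed trial value slightly above (13) is eventually admissible, and any fixed value slightly below it is not. The actual $\sigma_0,\dots,\sigma_T$ therefore tend to (13), and (a)–(c) hold for small $\eta$. □

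### 5.4. The later steps

Call a time $k$ *regular* if $|\Delta_k|\le8M$. Put $\vartheta_k=t_k+t_k^2/\delta$. For $k>T$, let $F_k$ be the maximum of the following numbers:

- $L_{k-1}$;
- $V_{p,\chi}(k-P-p)$, for all $p$ and $\chi$;
- $(1+\delta\bar\Delta_p)L_{k-1}$, if $k=T+p$ with $1\le p\le W$.

**Lemma 10.** *Let $k>T$. Suppose that all times in $[T/2,k-1]$ are regular and that $F_k\le(1+7M\delta)L_{k-1}$. Then $\vartheta_{k-1}=O(T^{-1/2})$, $t_k/t_{k-1}=1+o(1)$, and $L_k=F_k(1+o(\delta))$. If $k>T+W$, then*
$$L_k=F_k\big(1+O(\delta\vartheta_{k-1})\big).$$

**Proof.** The number $L_k$ is an increasing affine function of the trial value $\sigma_k$. Consider any trial value that makes $k$ regular. By (12) and induction, $d_l/d_{l-1}=1+O(\delta)$ for $T/2\le l\le k$. Since $\delta T\to0$, we get $\sigma_k\ge Td_k/3$. Thus $t_k\le3/T$ and $t_k/t_{k-1}=1+o(1)$, which gives the bound on $\vartheta_{k-1}$.

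Put $Q_j(k)=(\sigma_k-\sigma_{k-j})^2/\sigma_k$. Expanding the square gives
$$D_j(k)=2d_{k-j}-d_k+Q_j(k)-Q_j(k-1).\tag{14}$$
For every $j$ we have $d_{k-j}\le2^jd_k$, so both $Q$ terms are $O(4^jt_kd_k)$. For $j\le P+W$, the two quantities being squared are $O(d_k)$, and they differ by $d_k-d_{k-j}=O(\delta d_k)$. Hence, for these $j$,
$$Q_j(k)-Q_j(k-1)=O\big(t_k(\delta+t_k)d_k\big)=O(\delta\vartheta_{k-1}d_k).$$
We now evaluate the slacks, using Theorem 6(iii).

*Small filters.* Their slacks are $d_k(1+O(\eta))$, so they satisfy (6).

*Base and machine filters.* The part of $s_\beta(k)$ that is linear in $d$ is, by (14),
$$\frac{2}{2-\alpha'(1)}\big((1-\alpha')d\big)_k=\frac{2}{2-\alpha'(1)}\big((1-\alpha)\hat d\big)_k=\frac{2\kappa^k}{2-\alpha'(1)}(L_k-V).$$
Here $V=L_{k-1}$ for the base filter, and $V=V_{p,\chi}(k-P-p)$ for a machine filter. Consequently
$$s_i(k)=(2+o(1))\,d_k\,(1-V/L_k)+O(\delta\vartheta_{k-1}d_k).\tag{15}$$
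Regularity gives $V/L_k=1+O(\delta)$, so these slacks are $O(\delta d_k)$.

*Loading filters.* Let $l=k-T-p$. The slack of the $p$th loading filter is the base slack plus
$$\delta d_k(1+o(1))-\tfrac14(1+2\bar\Delta_p)\,\delta T\,X,\qquad X=\rho_l/\sigma_k-\rho_{l-1}/\sigma_{k-1}.$$
There are four cases.

- If $l<0$, then $X=0$.
- If $l=0$, then $TX/4=d_k(1+o(1))$ by Lemma 9(a). By (15), the slack is $2\delta d_k(\Delta_k-\bar\Delta_p+o(1))$.
- If $1\le l\le T$, then $-O(1/T)\le X\le0$ by Lemma 9(c), and $d_k=\frac12+o(1)$.
- If $l>T$, use the identity
$$\rho_l=2\sigma_{l-1}(d_l-d_{l-1})+d_l^2+d_{l-1}^2+(1-\gamma)(\sigma_{l-1}^2-\sigma_{l-2}^2).$$
Both $\rho_l$ and $\rho_{l-1}$ equal $2d_l^2+O(\delta\sigma_ld_l)$, and $d_l=d_k(1+o(1))$. Hence $X=O((\delta+t_k^2)d_k)=O(\delta d_k)$.

In every case the slack is $O(\delta d_k)$. If $l\ne0$, it exceeds the base slack, because $\delta T\to0$.

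All upper inequalities in (6) therefore hold. For $k>T+W$, the lower inequalities are decided by (15). For a large constant $c$, the trial value $L_k=F_k(1+c\delta\vartheta_{k-1})$ is admissible, and $F_k(1-c\delta\vartheta_{k-1})$ is not. Both values are regular. Since the admissible values form a half-line, the actual value lies between them.

For $T<k\le T+W$, we add the inequality from the case $l=0$ and argue in the same way, with error $o(\delta)$. □

Put $k_j=T+jP$ for $j\ge0$. *Block $j$* consists of the times $k_j,\dots,k_j+W$. Define
$$\xi^j=\xi(h(k_j)),\qquad g_j=g(h(k_j)),\qquad E_j=\delta|g_j|+\vartheta_{k_j}.$$

**Lemma 11.** *All times $k\ge T/2$ are regular. We have $\xi^0=\bar\xi^0+o(1)$ and $g_0=o(1)$. For all $j\ge0$, $E_j=O(T^{-1/2})$ and*
$$\xi^{j+1}=f(\xi^j)+O(E_j),\qquad g_{j+1}=2f_1(\xi^j)+O(E_j),\tag{16}$$
$$d_{k_{j+1}}/d_{k_j}=1+\delta\big(g_j-1+o(1)\big).\tag{17}$$

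**Proof.** We use induction on $k>T$, with two hypotheses.

(H1) For $T/2\le l<k$, we have $-1/(2P)\le\Delta_l\le5M+1$. At the times $l=k_j+1$ the upper bound is $6M+1$ instead.

(H2) Every completed block has $\xi^j\in[-1,2]^{W-2}$, $|g_j|\le3$ and $|h_W(k_j)-a_W|\le M+1$.

Lemma 9 starts the induction. Consider a form $V_{p,\chi}(l)$ with $l=k-P-p$. If $l$ is not one of the $k_j$, then $h_1(l)=\Delta_{l+1}\le a_1-1$ and $\|h(l)\|_\infty\le9MW$. By (11) and (H1),
$$V_{p,\chi}(l)\le(1-2\delta)L_l\le L_{k-1}.$$
Such forms may be dropped from $F_k$. Three cases remain.

*Between blocks.* Here $F_k=L_{k-1}$, and Lemma 10 gives $\Delta_k=o(1)$.

*In block 0.* Lemma 10 gives $\Delta_{T+p}=\bar\Delta_p+o(1)$. We have $\bar\Delta_1=6M$, and the other $\bar\Delta_p$ lie in $[M,5M]$. This gives (H1), (H2), and the claims about $\xi^0$ and $g_0$.

*At $k=k_{j+1}+p$, $0\le p\le W$.* The largest remaining form is
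$$(1+\delta H)L_{k_j}\big[1+\delta(a_p+\varphi_p(\xi^j)+g_j)\big].\tag{18}$$
Write it as $(1+\delta\Delta)L_{k-1}$. Taking $p=0,1,\dots,W$ in turn, we find that, up to $o(1)$,
$$\Delta=\begin{cases}H+g_j-h_W(k_j)\in[M,5M],&p=0,\\6M,&p=1,\\3M+\varphi_p(\xi^j)-\varphi_{p-1}(\xi^j)\in[M,5M],&p\ge2.\end{cases}$$
Thus (18) equals $F_k$, Lemma 10 applies, and (H1) is preserved. Moreover, $L_k$ equals (18) with relative error $O(\delta\vartheta_{k_j})$.

Dividing the value for $p$ by the value for $p=0$ gives
$$h_p(k_{j+1})=a_p+\varphi_p(\xi^j)+O(E_j).$$
This proves (16). By (H2) and Lemma 10, $E_j=O(T^{-1/2})$. Since $f$ takes values in the unit cube, (H2) holds for block $j+1$.

Finally, (17) follows from (18) with $p=0$, from (12), and from $\kappa^P(1+\delta H)=1-\delta+O(\delta^2)$. □

**Proof of Theorem 7.** Part (i) is Theorem 6(i).

We show by induction that $\|\xi^j-\bar\xi^j\|_\infty\le1/12$ for $j<J$. Assume this for all $i<j$. Lemma 8(a) and (b) give $f_1(\xi^i)=0$ for $i<j$. By Lemma 11, $g_i=o(1)$ for $i\le j$. Hence (17) gives
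$$d_{k_{i+1}}\le(1-\delta/2)\,d_{k_i}\qquad(i\le j).\tag{19}$$
Together with Lemma 9(a) and regularity, this gives $d_l\ge d_{k_i}/2$ for $0\le l\le k_i$. Therefore $t_{k_i}\le2/k_i$, and
$$\vartheta_{k_i}=O\big(k_i^{-1}+T^{3/2}k_i^{-2}\big)=O(k_i^{-1/2}).$$
By (16), $E_{i+1}\le O(\delta)E_i+\vartheta_{k_{i+1}}$ for $i<j$. Since $E_0=O(T^{-1/2})$ and $k_{i+1}\le2k_i$, it follows that
$$E_i=O(k_i^{-1/2})=O\big(T^{-1/4}(i+1)^{-1/4}\big)\qquad(i\le j).$$
The constants do not depend on $j$. For large $T$, (16) and Lemma 8(c) complete the induction.

If $J=\infty$, then (19) holds for all $i$. Since $t_k\le d_k$, part (ii) follows.

Suppose that $J<\infty$. Then (19) gives $t_{k_J}\le(1-\delta/2)^J$. By Lemma 8(b), $f(\xi^{J-1})=\bar\xi^J$. The errors in (16) are $o(1)$, so the same lemma gives $f(\xi^j)=\bar\xi^J$ for all $j\ge J-1$. Thus $g_j=2+o(1)$ for $j\ge J$, and (17) gives
$$d_{k_{j+1}}\ge(1+\delta/2)\,d_{k_j}\qquad(j\ge J).$$
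Hence $d_k\to\infty$ and $\sigma_k\le\sigma_{k_J}+O(d_k/\delta)$ for $k\ge k_J$. It follows that $\liminf t_k>0$. Every $t_k$ is positive, and (iii) follows. □

The machines that do not halt are not recursively enumerable. Theorem 7 therefore gives the following limit on any strengthening of [9, Corollary 19].

**Corollary 12.** *It is undecidable whether the corrections converge from a given rational centered pair of a rational linear program. Any algorithm that accepts only convergent instances fails to accept some convergent instance. Both statements remain true for instances with property (i) of Theorem 7.*

Watching the gap become small does not settle the question either.

**Corollary 13.** *Let an algorithm assign a positive rational tolerance to every rational linear program with a rational centered pair. There is an instance with property (i) of Theorem 7 on which some $t_k$ falls below the tolerance, although the corrections do not converge.*

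**Proof.** Otherwise, by Theorem 7(iii), the tolerance assigned to the instance of a halting machine would be at most $(1-\delta/2)^{J_0}$. This would give a computable bound on $J_0$, and so decide the halting problem. □

## References

[1] I. Adler, C. Papadimitriou and A. Rubinstein, On simplex pivoting rules and complexity theory, in: *Integer Programming and Combinatorial Optimization* (Springer, 2014) 13–24.

[2] V.D. Blondel, O. Bournez, P. Koiran and J.N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *Journal of Computer and System Sciences* 62 (2001) 442–462.

[3] T.J. Carpenter, I.J. Lustig, J.M. Mulvey and D.F. Shanno, Higher-order predictor–corrector interior point methods with application to quadratic objectives, *SIAM Journal on Optimization* 3 (1993) 696–725.

[4] C. Cartis, Some disadvantages of a Mehrotra-type primal–dual corrector interior point algorithm for linear programming, *Applied Numerical Mathematics* 59 (2009) 1110–1119.

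[5] J. Fearnley and R. Savani, The complexity of the simplex method, in: *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015) 201–208.

[6] C.C. Gonzaga and R.A. Tapia, On the quadratic convergence of the simplified Mizuno–Todd–Ye algorithm for linear programming, *SIAM Journal on Optimization* 7 (1997) 66–85.

[7] P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, *Theoretical Computer Science* 132 (1994) 113–128.

[8] S. Mehrotra, Quadratic convergence in a primal–dual method, *Mathematics of Operations Research* 18 (1993) 741–751.

[9] S. Mehrotra, Asymptotic convergence in a generalized predictor–corrector method, *Mathematical Programming* 74 (1996) 11–28.

[10] C. Moore, Unpredictability and undecidability in dynamical systems, *Physical Review Letters* 64 (1990) 2354–2357.

[11] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

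[12] M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor–corrector algorithms, *SIAM Journal on Optimization* 18 (2007) 1377–1397.

[13] H.T. Siegelmann and E.D. Sontag, On the computational power of neural nets, *Journal of Computer and System Sciences* 50 (1995) 132–150.

[14] R. Tapia, Y. Zhang, M. Saltzman and A. Weiser, The Mehrotra predictor–corrector interior-point method as a perturbed composite Newton method, *SIAM Journal on Optimization* 6 (1996) 47–56.

[15] S.J. Wright and Y. Zhang, A superquadratic infeasible-interior-point method for linear complementarity problems, *Mathematical Programming* 73 (1996) 269–289.

[16] Y. Ye, O. Güler, R.A. Tapia and Y. Zhang, A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming, *Mathematical Programming* 59 (1993) 151–162.

[17] Positivity is undecidable for polynomial maps, preprint, arXiv:2612.22225 (2026).
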